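# Causal Discovery in Fully Hidden Extremal Networks via Second-Order Tail Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in extremes usually requires the causes and effects themselves to be measured. We consider a heavy-tailed system in which no variable need be observed. Its innovations are independent and share a regularly varying tail. The data are proxies, given by an unknown function of the system plus lighter-tailed noise. The exponent measure of the proxies says nothing about the edges. We show that the next order of the tail does, because in max-linear and related systems a large shock masks small shocks at its descendants and nowhere else.

Among max-linear networks with piecewise linear proxy maps in general position, two proxies identify the number of nodes, the minimal DAG and all its normalized edge weights, however large the network. General position holds after almost every linear perturbation of the map. One proxy does not suffice. For nonparametric homogeneous mechanisms that mask, the ancestral order is identified under any proxy map that is Lipschitz at large scales and separates the states generated by two shocks. When parents and innovation are combined through a common norm, masking is also necessary. Under quantitative forms of masking and separation, with known exponents, a clustering procedure recovers the order from polynomially many observations.

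*Keywords:* Hidden regular variation, Latent causal structure, Max-linear Bayesian networks.

## 1 Introduction

Floods and financial crises spread through networks whose units are seldom measured one by one. A gauge adds up the runoff of many catchments, and an index adds up the losses of many firms. The network of interest may therefore be much larger than the set of recorded series, and none of its nodes need coincide with any of them. We ask whether the extremes of a few such aggregates can reveal that network.

Two lines of research bear on this question. The *extremal line* orients edges between observed variables. It covers max-linear models (Gissibl and Klüppelberg, 2018; Gissibl et al., 2021), linear models with hidden confounders (Gnecco et al., 2021), homogeneous mechanisms (Routh and Bai, 2026; Routh, 2026) and models for the extremal limit (Engelke et al., 2025; Bai et al., 2025). Partly hidden systems have also been studied. Krali et al. (2023) determine when the observed part of a max-linear model is again such a model. Asenova and Segers (2022) identify parameters on known graphs of a special form. Bodik and Thams (2026) use proxies to identify the effect of an observed treatment.

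The *representation line* treats all causal variables as hidden. For nonparametric mixing it typically uses several environments (von Kügelgen et al., 2023; Ng et al., 2026). From one distribution, Kivva et al. (2022) identify Gaussian mixtures under piecewise affine maps, and Welch et al. (2024) identify causal layers under linear maps. Both require at least as many observed as hidden coordinates. Results for linear non-Gaussian models restrict the graph (Adams et al., 2021). To our knowledge, neither line identifies an arbitrary hidden DAG from a bounded number of proxies and a single distribution.

Our starting point is the tail asymmetry of Li and Castro-Camilo (2026). For $X_2=\max(cX_1,\epsilon_2)$, they show that the error in predicting $X_2$ from an extreme $X_1$ vanishes, while the reverse error does not. Their argument uses the fact that a large $\epsilon_1$ erases the influence of $\epsilon_2$, whereas a large $\epsilon_2$ leaves that of $\epsilon_1$ intact. We call this *masking*. Prediction errors depend on knowing the coordinates $X_1$ and $X_2$, but masking does not. Extremes caused by one shock lie along rays, and those caused by two shocks fill a sheet between two rays. Masking leaves this sheet thinly populated near the ray of the cause, and no bi-Lipschitz change of coordinates can conceal the deficit.

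We obtain three results from this observation. First, masking identifies the ancestral order under unknown nonlinear proxy maps that separate two-shock states. For mechanisms built from a common norm, this is an exact criterion. Second, two piecewise linear proxies in general position identify a whole weighted max-linear network. No sparsity, faithfulness or genericity of the weights is assumed. Third, under quantitative masking and separation, the order can be estimated in polynomial time from polynomially many observations.

Several ingredients are borrowed. The two-shock limit is an instance of hidden regular variation (Resnick, 2002; Lindskog et al., 2014). For observed variables, masking underlies the atoms of ratios in Gissibl et al. (2021) and the mechanism-dependent rates in Routh (2026). Rescaling a map to obtain a bi-Lipschitz limit is standard in coarse geometry (Gromov, 1993). Continuing a density analytically from one linear piece is an idea used by Kivva et al. (2022).

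Section 2 states the identifiability results. Section 3 describes the estimator, and Section 4 gives its guarantee and the limits of identifiability. Section 5 concludes. Proofs are in the appendices.

## 2 Identifiability via Second-Order Tail Asymmetry

### 2.1 Hidden Extremal SEMs and Their Proxies

Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$. Write $s\prec t$ if $s$ is a strict ancestor of $t$. Homogeneous means positively homogeneous of order one.

**Assumption 1 (Hidden extremal SEM).** The hidden vector satisfies
$$X_j=\varphi_j(X_{\mathrm{pa}(j)},\epsilon_j),\qquad j\in V,$$
where:

(i) each $\varphi_j$ is non-negative, Lipschitz and homogeneous, and is convex and non-decreasing in its last argument, with $\varphi_j(0,z)=z$ and $f_j(x):=\varphi_j(x,0)>0$ for $x\ne0$;

(ii) the $\epsilon_j$ are independent and non-negative, with $\mathbb P(\epsilon_j>x)\sim\bar F(x)$ for a regularly varying function $\bar F$ of index $-\alpha<0$.

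Innovations with proportional tails take this form once the hidden variables are rescaled. Edge weights always refer to this normalization.

Write $X=\Phi(\epsilon)$ and let $e_s$ be the $s$th unit vector. The total effect of $s$ on $t$ is $\beta_{st}=\Phi_t(e_s)$. By induction along the DAG, for $s\neq t$ we have $\beta_{st}>0$ exactly when $s\prec t$.

**Assumption 2 (Proxies).** We observe $Y=g(X)+\xi\in\mathbb R^m$, where $g$ is measurable and, for some $L$,
$$|g(x)-g(x')|\le L|x-x'|+L\quad\text{on }\mathbb R_+^d,\qquad \mathbb P(|\xi|>x)=o\{\bar F(x)^2\}.$$
The noise $\xi$ may depend on $X$ in any way.

Every ingredient of the model is unknown, including $d$. Two models are *tail equivalent* if their laws of $Y$ agree outside a bounded set.

### 2.2 Identifiability of the Ancestral Order

Let $\mathcal Q_k$ be the set of vectors in $\mathbb R_+^d$ with at most $k$ non-zero coordinates. Then $\Sigma=\Phi(\mathcal Q_2)$ is the set of states generated by at most two shocks. It has dimension at most two, whatever the value of $d$.

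**Definition 1 (Masking and separation).** Node $j$ *masks* if $\partial_z\varphi_j(x,0+)=0$ for every $x\ne0$. The map $g$ is *separating* if, for some $L$,
$$|g(x)-g(x')|\ge |x-x'|/L-L\qquad\text{for all }x,x'\in\Sigma .$$

Roots mask vacuously. The mechanisms $\max\{f_j(x),z\}$ and $\{f_j(x)^r+z^r\}^{1/r}$ with $r>1$ mask, while $f_j(x)+z$ does not. Every bi-Lipschitz embedding is separating. Proposition 1 gives separating maps with $m=4$ for any $d$.

Let $W_j=X_j-f_j(X_{\mathrm{pa}(j)})$ be the amount that node $j$ adds to its input. Write $W=\Psi(\epsilon)$ and $X=S(W)$, where $S$ is the solution map of $x_j=f_j(x_{\mathrm{pa}(j)})+w_j$. After a unit shock at $s$, a shock of size $\theta$ at $t$ adds
$$\psi_{st}(\theta)=\varphi_t\{\Phi_{\mathrm{pa}(t)}(e_s),\theta\}-\beta_{st}.$$

Put $\lambda(da)=\alpha a^{-\alpha-1}da$. Let $\mu_1$ consist of a copy of $\lambda$ on each axis. To define $\mu_2$, place $\lambda\otimes\lambda$ on each coordinate quadrant, take the image under $\Psi$, and restrict it to $\mathcal Q_2\setminus\mathcal Q_1$.

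**Lemma 1 (Second-order tail asymmetry).** *Under Assumption 1, for $s\ne t$,*
$$\kappa_{st}:=\lim_{\delta\downarrow0}\delta^\alpha\mu_2\{w_s>1,\ w_t>\delta\}=\psi_{st}'(0+)^\alpha .$$
*If every node masks, then $\kappa_{st}=0$ when $s\prec t$ and $\kappa_{st}=1$ otherwise.*

Thus $\kappa_{st}$ measures how visible a moderate shock at $t$ remains during a large shock at $s$. Its zeros can be read from the proxies.

**Theorem 1 (Identifiability of the hidden order).** *Let two tail equivalent models satisfy Assumptions 1 and 2 with separating proxy maps. Then they have the same $d$ and $\alpha$ and, after relabelling, the same set $\{(s,t):\kappa_{st}=0\}$. If every node of both models masks, their ancestral orders are isomorphic.*

For a common way of combining parents and innovation, the theorem has a converse.

**Corollary 1 (Dichotomy).** *Fix a monotone norm $N$ on $\mathbb R^2$ with $N(1,0)=N(0,1)=1$. Consider the models that satisfy Assumptions 1 and 2 with $\varphi_j(x,z)=N\{f_j(x),z\}$ and separating $g$. If $\partial_2N(1,0+)=0$, the ancestral order is identifiable in this class. Otherwise, every model in the class has exactly the same law of $Y$ as an edgeless model in the class.*

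Li and Castro-Camilo (2026) state their general model with additive innovations and prove their bivariate theorem for maxima. Once the variables are hidden, these two cases fall on opposite sides of the dichotomy.

### 2.3 Identifiability of the Weighted Graph from Two Proxies

We call a map *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering the orthant.

**Assumption 3 (Max mechanisms and piecewise linear proxies).** Each mechanism has the form $\varphi_j(x,z)=\max\{f_j(x),z\}$ with $f_j$ piecewise linear. The map $g$ differs by a bounded function from a piecewise linear map $g_\infty$.

The choice $f_j(x)=\max_i c_{ij}x_i$ gives the max-linear model. Every feedforward ReLU network is an admissible $g$, since deleting its biases changes its output by a bounded amount.

Let $v_s=g_\infty(\Phi(e_s))$, and call $\mathbb R_+v_s$ the *main ray* of $s$. The *sheet* of the pair $\{s,t\}$ is the map
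$$H_{st}(a,b)=g_\infty\{\Phi(ae_s+be_t)\}\quad\text{on}\quad U_{st}=\{(a,b)\in\mathbb R_+^2:\ b\ge\beta_{st}a,\ a\ge\beta_{ts}b\}.$$
It sends the two boundary rays of $U_{st}$ to the main rays of $s$ and $t$.

The wedge $U_{st}$ splits into maximal subwedges, called *pieces*, on which $H_{st}(a,b)=au_1+bu_2$ is linear. The lines $\mathbb Ru_1$ and $\mathbb Ru_2$ are the *poles* of the piece. The rays between consecutive pieces are *creases*.

With two proxies, the images of different sheets overlap in the plane. Separation is then replaced by the following condition, which allows such overlap.

**Definition 2 (General position).** A model satisfying Assumption 3 with $m=2$ is in *general position* if:

(i) $u_1$ and $u_2$ are linearly independent for every piece;

(ii) all $v_s$ are non-zero, and the main rays and the images of the creases are pairwise distinct;

(iii) pieces of different sheets have different pairs of poles;

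(iv) two pieces whose images share a boundary ray have no common pole, except possibly the line containing that ray.

**Theorem 2 (Identifiability of the weighted network).** *Let two tail equivalent models satisfy Assumptions 1–3. Suppose that either*

*(a) both proxy maps are separating, or*

*(b) $m=2$ and both models are in general position.*

*Then they have the same number of nodes and, after relabelling, the same matrix $(\beta_{st})$.*

In a max-linear model, $(\beta_{st})$ determines the minimal DAG. It has an edge $s\to t$, of weight $\beta_{st}$, exactly when $\beta_{st}>\max_{k\ne s,t}\beta_{sk}\beta_{kt}$, where an empty maximum is zero. All other edges can be deleted without changing $X$ (Gissibl and Klüppelberg, 2018, Section 5). Up to labels, two proxies therefore give the same graph as observing all $d$ variables. If instead $f_j(x)=\sum_ic_{ij}x_i$, then $(\beta_{st})=\{I-(c_{ij})\}^{-1}$ and every edge is identified.

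**Proposition 1 (When the conditions hold).** *Let Assumption 1 hold, and let $f_j$ and $g$ be as in Assumption 3.*

*(a) For max mechanisms and $m=2$, the proxy map $x\mapsto g(x)+Ax$ gives a model in general position for Lebesgue almost every matrix $A$.*

*(b) For $m\ge4$, this map is separating for almost every $A$.*

*(c) In a max-linear model, let $g$ delete the coordinates of some roots $U_l$. Suppose each $U_l$ has a childless child $P_l=\max(a_lU_l,\eta_l)$ and a non-empty set of other children. If no node besides $U_l$ equals or precedes every member of that set, then $g$ is separating.*

Taking $g=0$ in (a) covers almost every pair of linear aggregates, for every graph and all weights. Part (b) parallels the fact that $2k$ generic measurements determine a $k$-sparse vector (Donoho and Elad, 2003). Part (c) concerns confounders and proxies of the form simulated by Li and Castro-Camilo (2026).

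## 3 Methodology

We estimate the order from independent observations $Y_1,\dots,Y_n$ when $g$ is separating. At the scale $n^{2/(5\alpha)}$, the expected numbers of observations with one, two and three large shocks are of order $n^{3/5}$, $n^{1/5}$ and $n^{-1/5}$. Rays and sheets can therefore be told apart by density clustering, in the manner of Ester et al. (1996). Each pair is then oriented by counting observations near the ends of its sheet.

**Algorithm 1.** The inputs are the data, the tail index $\alpha$, a masking exponent $\gamma>0$ and a scale ratio $\ell$. Put $R_k=\ell^kn^{2/(5\alpha)}$. Two observations are *linked* if their distance is at most $R_{-6}$. The components of a set of observations are those of the links within that set.

1. **Tail preprocessing.** Discard observations with $|Y_i|>R_5$. Call an observation *dense* if at least $n^{2/5}$ observations lie within distance $R_{-7}$ of it.
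2. **Node recovery.** Form the components of the dense observations with $R_{-5}\le|Y_i|\le R_4$. Intersect each with $\{R_{-4}\le|y|\le R_3\}$, and call the non-empty intersections $A_1,\dots,A_{\hat d}$. Let $D_s(y)$ be the distance from $y$ to $A_s$.
3. **Sheet recovery.** Form the components of the set $\mathcal P$ of observations with $|Y_i|\le R_2$ and $\min_sD_s(Y_i)\ge R_{-3}$. Let the *collar* $K_s$ consist of the members of $\mathcal P$ with $R_0\le|Y_i|\le R_1$ and $R_{-2}\le D_s(Y_i)\le R_{-1}$.
4. **Orientation.** For $s\neq t$, let $N_{st}$ count the members of $K_s$ whose component meets $K_t$. Declare $s\prec t$ if
$$N_{st}<\tau:=n^{1/5}\ell^{\alpha(2+\gamma)/(1+\gamma)}.$$

The procedure uses only norms and distances. It estimates neither $g$ nor the mechanisms.

## 4 Theoretical Properties

### 4.1 Finite-Sample Recovery of the Order

Let $\|\cdot\|$ be the maximum norm and put $\bar g=g\circ S$.

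**Assumption 4 (Quantitative conditions).** Assumption 1(i) holds, the innovations are independent and non-negative, and $Y=g(X)+\xi$. For some $M\ge\max(2,d)$, $\gamma>0$ and $\sigma\ge0$:

(i) on $[M,\infty)$, each $\epsilon_j$ has a density between $M^{-1}x^{-\alpha-1}$ and $Mx^{-\alpha-1}$;

(ii) $|g(0)|\le M$ and $|g(\Phi(z))-g(\Phi(z'))|\le M\|z-z'\|+M$ on $\mathbb R_+^d$;

(iii) $M^{-1}\|w-w'\|-M\le|\bar g(w)-\bar g(w')|\le M\|w-w'\|+M$ on $\mathcal Q_2$;

(iv) $\theta-M\le\psi_{st}(\theta)\le M\theta^{1+\gamma}$ for all $\theta\ge0$ and all $s\prec t$;

(v) $\mathbb P(|\xi|>x+\sigma\|\epsilon\|)\le Mx^{-3\alpha}$ for $x>0$.

The term $\sigma\|\epsilon\|$ allows errors proportional to the size of the event.

**Theorem 3 (Polynomial sample complexity).** *Let Assumption 4 hold and put $c=1/\{1000(1+\alpha)\}$. There is a constant $C$, depending only on $\alpha$ and $\gamma$, with the following property. If $M^C\le\ell\le n^c$ and $\sigma\le\ell^{-13}$, then with probability at least $1-n^{-1/10}$ the output of Algorithm 1 is isomorphic to $(V,\prec)$. The running time is polynomial in $n$ and $m$.*

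When $\sigma=0$, the choice $\ell=n^c$ needs no knowledge of $M$, and the guarantee applies once $n\ge M^{C/c}$.

As an example, take a max-linear model observed through a $4\times d$ standard Gaussian matrix. With probability at least $1-\delta$, conditions (ii)–(iv) hold with $\gamma=1$ and with $M$ polynomial in $d$, $1/\delta$ and $\max_{s\prec t}(\beta_{st}+\beta_{st}^{-1})$. This is checked in Appendix D.

### 4.2 Limits of Identifiability

Let $\nu_1$ and $\nu_2$ be the one-shock and two-shock limit measures of $Y$, constructed in Lemma A.2. For homogeneous $g$, $\nu_1$ is the usual exponent measure.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(a) Every model with separating proxies has the same $\nu_1$ as an edgeless model with separating proxies.*

*(b) If $m=1$ and $g$ is linear with positive coefficients, the law of $Y$ is also produced by a model with one node.*

*(c) For any $\beta,\tilde\beta>0$, consider the bivariate max-linear model with weight $\beta$ and $g(x)=x$. It has the same $\nu_1$ and $\nu_2$ as the model with weight $\tilde\beta$ and a suitable homogeneous separating map.*

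So the second-order tail is needed, and so is the second proxy. For general separating maps, the two tail measures do not determine the weights.

## 5 Conclusion

Tail asymmetry survives the loss of the causal coordinates, provided the mechanisms mask and one looks at events with two large shocks. Separating proxies then identify the ancestral order. Two piecewise linear proxies in general position identify a weighted max-linear network of any size.

The results have definite limits. Identifiability holds within the stated classes, so both competing models must satisfy the assumptions. The innovations are independent with a common tail, and any confounder must be counted among the $d$ nodes. We give no estimator for the weights or for the case of two proxies. The exponent in Theorem 3 is far too large for practical use, and we report no numerical experiments. Sharp estimation rates and unequal tail indices remain open.

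## Appendix A: The Two Tail Measures

In Appendices A–D, $C$ denotes a constant that may change from line to line.

**Lemma A.1.** *Let Assumption 1(i) hold.*

*(a) The maps $\Phi$, $S$ and $\Psi$ are Lipschitz and homogeneous, and $\Phi=S\circ\Psi$. The map $S$ is bi-Lipschitz onto its image, and $|\Phi(z)|\ge|z|/C$.*

*(b) The map $\Psi$ fixes the axes. If $t\not\prec s$ and $a>0$, then*
$$\Psi(ae_s+be_t)=ae_s+a\psi_{st}(b/a)e_t. \tag{1}$$

*(c) Each $\psi_{st}$ is convex and non-decreasing, with $\psi_{st}(0)=0$ and $\theta-C\le\psi_{st}(\theta)\le\theta$. It is the identity if $s\not\prec t$.*

*(d) We have $\Sigma=S(\mathcal Q_2)$, and $\mu_2$ has full support in $\mathcal Q_2\setminus\mathcal Q_1$.*

*Proof.* (a) The maps are finite compositions of Lipschitz homogeneous functions. The inverse of $S$ is the Lipschitz map $x\mapsto(x_j-f_j(x_{\mathrm{pa}(j)}))_j$. If $j$ is the first non-zero coordinate of $z$ in a topological order, then $\Phi_j(z)=z_j>0$. Compactness and homogeneity give the lower bound.

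(b) A node with zero innovation has $W_j=0$. All ancestors of $s$ vanish, so $W_s=a$. The parents of $t$ take the values $a\Phi_{\mathrm{pa}(t)}(e_s)$, and homogeneity gives (1).

(c) Convexity and monotonicity come from $\varphi_t$, and $\psi_{st}(0)=0$ by the definition of $\beta_{st}$. Since $\varphi_t(0,\theta)=\theta$, the Lipschitz property gives $|\psi_{st}(\theta)-\theta|\le C$. The non-decreasing ratio $\psi_{st}(\theta)/\theta$ therefore tends to one and never exceeds it. If $s\not\prec t$, then $\Phi_{\mathrm{pa}(t)}(e_s)=0$.

(d) By (b) and (c), $\Psi$ maps each closed quadrant continuously onto itself. Both claims follow. ∎

*Proof of Lemma 1.* Suppose $t\not\prec s$, and put $\psi_{st}^{-1}(y)=\sup\{\theta:\psi_{st}(\theta)\le y\}$. By (1),
$$\delta^\alpha\mu_2\{w_s>1,w_t>\delta\}=\int_1^\infty\Big\{\frac{\delta/a}{\psi_{st}^{-1}(\delta/a)}\Big\}^{\alpha}\lambda(da).$$
The integrand is at most one and tends to $\psi_{st}'(0+)^\alpha$, so dominated convergence applies.

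Suppose $t\prec s$. Then $w_t=b$ and $a-Cb\le w_s\le a$. The same quantity lies between $\int_1^\infty(1+C\delta b)^{-\alpha}\lambda(db)$ and $1$. It therefore tends to $1=\psi_{st}'(0+)^\alpha$. ∎

Call $g$ *proper* if $|g(x)|\ge|x|/C-C$ on $\Sigma$. Separating maps are proper.

**Lemma A.2.** *Let Assumptions 1 and 2 hold with $g$ proper. Every sequence $R\to\infty$ has a subsequence along which $G_R(w)=g(S(Rw))/R$ converges locally uniformly to a Lipschitz map $G$ with $G(0)=0$. Along it, for $k=1,2$,*
$$\frac{\mathbb E\,h(Y/R)}{\bar F(R)^k}\to\nu_k(h):=\int h\circ G\,d\mu_k$$
*for every continuous $h$ with compact support in $\mathbb R^m\setminus G(\mathcal Q_{k-1})$. If $g$ is separating, $G$ is bi-Lipschitz on $\mathcal Q_2$.*

*Proof.* We have $|G_R(w)-G_R(w')|\le C|w-w'|+C/R$ and $G_R(0)\to0$. A diagonal argument on a countable dense set gives $G$. The lower bounds on $g$ pass to the limit. This proves the last claim and shows that each $G(\mathcal Q_k)$ is closed.

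Put $H_R=G_R\circ\Psi$, $H=G\circ\Psi$ and $z=\epsilon/R$, so that $Y/R=H_R(z)+\xi/R$. Let $z^{(k)}$ keep the $k$ largest coordinates of $z$ and set the rest to zero. Fix a small $\eta>0$. Outside an event of probability $o\{\bar F(R)^k\}$, both $|\xi|/R$ and the discarded coordinates are at most $\eta$. In that case
$$|Y/R-H_R(z^{(k)})|\le C\eta+C/R. \tag{2}$$

Let $\delta>0$ be the distance from the support of $h$ to $G(\mathcal Q_{k-1})$. Suppose that (2) holds and that $h(Y/R)$ or $h(H(z^{(k)}))$ is non-zero. Properness gives $|z^{(k)}|\le C_1$. For small $\eta$ and large $R$, uniform convergence then puts $H(z^{(k)})$ within $\delta/2$ of the support of $h$. Since $H$ is Lipschitz and $H(z^{(k-1)})\in G(\mathcal Q_{k-1})$, the $k$th largest coordinate of $z$ is at least some $c_1>0$. Neither $c_1$ nor $C_1$ depends on $\eta$.

This last event has probability $O\{\bar F(R)^k\}$. With $\omega$ the modulus of continuity of $h$, we get
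$$\limsup\frac{|\mathbb E\,h(Y/R)-\mathbb E\,h(H(z^{(k)}))|}{\bar F(R)^k}\le C\omega(C\eta),$$
and $\eta$ is arbitrary.

For $|I|=k$, let $z_I$ keep only the coordinates in $I$. The function $z_I\mapsto h(H(z_I))$ is continuous and supported in $[c_1,C_1]^I$. Hence $h(H(z^{(k)}))=\sum_Ih(H(z_I))$ unless $k+1$ coordinates are at least $c_1$, which has probability $O\{\bar F(R)^{k+1}\}$. By independence and regular variation, the law of $z_I$ divided by $\bar F(R)^k$ converges vaguely to $\lambda^{\otimes k}$ on $(0,\infty)^I$. Summing over $I$ finishes the proof, because $h\circ G$ vanishes on $\mathcal Q_{k-1}$. ∎

We mark the objects of a second model with a tilde.

**Lemma A.3.** *Two tail equivalent models satisfying the hypotheses of Lemma A.2 have $\alpha=\tilde\alpha$. After the hidden variables of the second model are multiplied by a common constant, there is a sequence along which $\nu_1=\tilde\nu_1$, $G(\mathcal Q_1)=\tilde G(\tilde{\mathcal Q}_1)$ and $\nu_2=\tilde\nu_2$.*

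*Proof.* Given any sequence, pass to a subsequence that serves both models. Take $h\ge0$ with $\nu_1(h)>0$ and $\tilde\nu_1(h)>0$. The expectations $\mathbb E\,h(Y/R)$ agree for large $R$, so the ratio of the two innovation tails has a limit in $(0,\infty)$ along the subsequence. As the sequence was arbitrary, this ratio stays bounded away from $0$ and $\infty$. Hence $\alpha=\tilde\alpha$.

Fix one such subsequence. Replace $(\tilde X,\tilde\epsilon,\tilde g)$ by $(\varrho\tilde X,\varrho\tilde\epsilon,\tilde g(\cdot/\varrho))$. This leaves the proxies, the mechanisms and the conditions of Definitions 1 and 2 unchanged. It multiplies the innovation tail asymptotically by $\varrho^\alpha$, so we may make the limiting ratio one. Then $\nu_1=\tilde\nu_1$. Comparing supports gives the second equality, and the case $k=2$ of Lemma A.2 gives the third. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1 (Ancestral Order)

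*Proof of Theorem 1.* Apply Lemma A.3. By Lemma A.1(d), the support of $\nu_2$ is $G(\mathcal Q_2\setminus\mathcal Q_1)$, and likewise for the second model. Therefore $T=\tilde G^{-1}\circ G$ is a bi-Lipschitz bijection from $\mathcal Q_2$ to $\tilde{\mathcal Q}_2$. It fixes the origin, maps $\mathcal Q_1$ onto $\tilde{\mathcal Q}_1$, and carries $\mu_2$ to $\tilde\mu_2$.

The connected components of $\mathcal Q_1\setminus\{0\}$ are the open half-axes. Hence $d=\tilde d$, and we may relabel so that $T$ preserves each axis. The components of $\mathcal Q_2\setminus\mathcal Q_1$ are the open quadrants. Each is determined by the two axes in its closure, so $T$ preserves these too.

On the quadrant $\{s,t\}$, the coordinate $w_t$ is the distance to axis $s$, and $w_s$ is the distance to axis $t$. So $T$ changes each coordinate by a factor between $1/C$ and $C$. As $\tilde\mu_2$ scales with exponent $-2\alpha$,
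$$\mu_2\{w_s>1,w_t>\delta\}\le\tilde\mu_2\{w_s>1/C,\ w_t>\delta/C\}=C^{2\alpha}\tilde\mu_2\{w_s>1,w_t>\delta\}.$$
Thus $\kappa_{st}\le C^{2\alpha}\tilde\kappa_{st}$, and the same holds with the models exchanged. Lemma 1 gives the last claim. ∎

*Proof of Corollary 1.* Put $\varsigma=\partial_2N(1,0+)\in[0,1]$. If $\varsigma=0$, every node masks by homogeneity, and Theorem 1 applies.

If $\varsigma>0$, convexity gives $|N(u,z)-N(u,z')|\ge\varsigma|z-z'|$ for all $u,z,z'\ge0$. For $x=\Phi(z)$ and $x'=\Phi(z')$, it follows that
$$\varsigma|z_j-z_j'|\le|x_j-x_j'|+|f_j(x_{\mathrm{pa}(j)})-f_j(x'_{\mathrm{pa}(j)})|\le C|x-x'|.$$
So $\Phi$ is bi-Lipschitz. The edgeless model with $\tilde X=\epsilon$, $\tilde g=g\circ\Phi$ and $\tilde\xi=\xi$ therefore belongs to the class, and it produces the same $Y$. ∎

## Appendix C: Proof of Theorem 2 (Weighted Network)

**A formula for the weights.** Under Assumption 3, $G=g_\infty\circ S$ and $\psi_{st}(\theta)=(\theta-\beta_{st})_+$. Thus $\Psi$ maps $U_{st}$ bijectively onto the closed quadrant by
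$$(a,b)\mapsto(a-\beta_{ts}b,\ b-\beta_{st}a),$$
and sends all other $(a,b)$ into $\mathcal Q_1$. In both cases of the theorem, $u_1$ and $u_2$ are independent on every piece and each $v_s$ is non-zero. Hence $g$ is proper. Off the main rays, $\nu_2$ is the sum over all pieces of the image of $\lambda\otimes\lambda$ under $H_{st}$.

Fix a piece. Let $a(y)$ and $b(y)$ be the coordinates in the basis $u_1,u_2$ of its plane, and put $q(y)=a(y)b(y)$. Let $J$ be the absolute Jacobian of $y\mapsto(a,b)$ with respect to area. On its image, the piece contributes the density
$$\alpha^2J\,|q(y)|^{-\alpha-1}. \tag{3}$$

The function (3) on any open subset of the plane determines $|q|$. Indeed, a piece giving the same function has $\tilde q=\pm\varrho q$ for some $\varrho>0$. Since $J^2$ is the discriminant of $q$ in orthonormal coordinates, $\tilde J=\varrho J$. Then $\varrho^{-\alpha}=1$, so $\varrho=1$.

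Now take the piece of the sheet $\{s,t\}$ that ends at the main ray of $s$. Since $v_s=H_{st}(1,\beta_{st})$, its quadratic form satisfies
$$\beta_{st}=|q(v_s)|. \tag{4}$$

By Lemma A.3 we may assume that the two models share $\alpha$, $\nu_1$ and $\nu_2$. The main rays are distinct, and $\nu_1$ gives mass $|v_s|^\alpha$ to the part of $\mathbb R_+v_s$ outside the unit ball. So $d=\tilde d$ and, after relabelling, $v_s=\tilde v_s$. By (4), it remains to show that $\nu_2$ determines (3) for the end piece of each ordered pair $(s,t)$.

**Case (a).** By Appendix B, the images of the open sheets are disjoint, and the sheet $\{s,t\}$ has the same image in both models. The transition map $T$ is a homogeneous homeomorphism. Hence the images of the two end pieces at $s$ share a planar wedge adjacent to the main ray. On this wedge both densities equal that of $\nu_2$, as required.

**Case (b).** Here $\nu_2$ has a Lebesgue density $D$, which is a sum of overlapping terms (3). Fix any ray $\rho$ in the plane. We first show that $D$ determines the list of pieces whose images have $\rho$ as a boundary ray, each with its poles and its function (3).

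Rotate the coordinates so that $\rho$ passes through a point $(1,z_0)$ and no pole of either model is vertical. Identify each pole with its slope. On the line $y=(1,z)$, a piece with poles $\zeta\ne\zeta'$ has density
$$c\,|z-\zeta|^{-\alpha-1}|z-\zeta'|^{-\alpha-1},\qquad c>0,$$
on an interval whose interior contains neither pole.

The restrictions of $D(1,\cdot)$ to short intervals to the right and left of $z_0$ therefore have holomorphic continuations $D^+$ and $D^-$ to the upper half-plane. These are unique. A piece whose image contains $\rho$ in its interior contributes equally to both. Hence
$$D^+(z)-D^-(z)=\sum_kc_k(z-\zeta_k)^{-\alpha-1}(z-\zeta_k')^{-\alpha-1}. \tag{5}$$
The sum runs over the pieces bounded by $\rho$. The branches are principal, and $|c_k|$ is the constant $c$ of piece $k$.

By Definition 2(iv), a real number $\zeta\ne z_0$ is a pole of at most one term in (5). If it is a pole of none, (5) is bounded near $\zeta$. If $\zeta=\zeta_k$, the other terms are bounded near $\zeta$. Since $\alpha>0$, as $z\to\zeta$,
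$$(z-\zeta)^{\alpha+1}\{D^+(z)-D^-(z)\}=c_k(\zeta-\zeta_k')^{-\alpha-1}\Big\{1-(\alpha+1)\frac{z-\zeta}{\zeta-\zeta_k'}\Big\}+o(|z-\zeta|).$$
Thus (5) determines the poles other than $z_0$. At each of them, the two coefficients of this expansion determine the partner $\zeta_k'$ and the constant $|c_k|$. Every term has a pole other than $z_0$, so the whole list is determined.

It remains to assign the pieces to sheets. By Definition 2(ii), the list at a ray other than a main ray is either empty or consists of the two pieces meeting at a crease. Join two pairs of poles whenever they are listed together at such a ray. By Definition 2(iii), the connected classes of this relation are exactly the sheets.

The class of the sheet $\{s,t\}$ is listed once at the main ray of $s$, once at that of $t$, and at no other main ray. This identifies the end piece for every $(s,t)$, and (4) gives $\beta_{st}=\tilde\beta_{st}$. ∎

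## Appendix D: Proof of Proposition 1 (Admissible Proxies)

**(a)** Lift each sheet to $\mathbb R^d\times\mathbb R^2$ by recording $(x,g_\infty(x))$ at $x=\Phi(ae_s+be_t)$. Split the lifted sheet into maximal linear pieces $ap_1+bp_2$. We first check the conditions of Definition 2 for the lifted sheets.

On $U_{st}$ we have $x_s=a$, and only $s$ and its descendants depend on $a$. The $\mathbb R^d$ part of $p_1$ is therefore supported on $s$ and its descendants, with entry one at $s$. Call $s$ the *root* of $p_1$. Likewise $p_2$ has root $t$. Two such vectors are proportional only if they have the same root and are equal. This gives conditions (i) and (iii).

Condition (ii) holds because $\Psi$ is injective on each $U_{st}$, the open quadrants are disjoint, and $S$ is injective.

For (iv), consider first a crease through $(a,b)$, where $a,b>0$. The adjacent pieces satisfy $ap_1+bp_2=ap_1'+bp_2'$ and $(p_1,p_2)\ne(p_1',p_2')$. So $p_1\ne p_1'$ and $p_2\ne p_2'$, and the four poles are distinct.

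Next consider the end pieces at $s$ of two sheets $\{s,t\}$ and $\{s,t'\}$. The lifted vector of $s$ equals
$$p_1+\beta_{st}p_2=p_1'+\beta_{st'}p_2'.$$
A common pole forces $p_1=p_1'$. Since $p_2$ and $p_2'$ have different roots, this implies $\beta_{st}=\beta_{st'}=0$. The common pole is then the line through the lifted vector of $s$, as (iv) allows.

The sheets of $g_\infty+A$ are the images of the lifted sheets under $(x,y)\mapsto y+Ax$. The conditions involve finitely many lifted vectors, all with $x\ne0$. Take two that are not proportional, $(x,y)$ and $(x',y')$. Then $\det(y+Ax,\ y'+Ax')$ is a non-zero polynomial in $A$. This is clear if $x$ and $x'$ are independent. If $x'=\varrho x$, the determinant equals $\det(y+Ax,\ y'-\varrho y)$ with $y'-\varrho y\ne0$.

For almost every $A$, all these determinants are non-zero. The pieces and conditions (i)–(iv) are then preserved.

**(b)** The set $\Sigma=S(\mathcal Q_2)$ is a finite union of cones of dimension at most two on which $g_\infty$ is linear. The differences $(x-x',\ g_\infty(x)-g_\infty(x'))$ with $x,x'\in\Sigma$ therefore lie in finitely many subspaces $E$ of dimension at most four.

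Write $E=E_0\oplus E_1$, where $E_0=\{(0,y)\in E\}$ is viewed as a subspace of $\mathbb R^m$. The first coordinate is injective on $E_1$. So, as $A$ varies, $(x,y)\mapsto y+Ax$ induces every linear map from $E_1$ to $\mathbb R^m/E_0$, and it depends affinely on $A$. Since $\dim E_1\le m-\dim E_0$, the induced map is injective for almost every $A$. For such $A$ we have $|y+Ax|\ge|x|/C$ on $E$, which proves separation.

**(c)** Every child $j$ of $U_l$ satisfies $X_j\ge\beta_{U_lj}U_l$. We claim that on $\Sigma$ equality holds for some child. If $\eta_l=0$, it holds for $P_l$. Otherwise there is at most one further shock. If there is none, or it is at $U_l$, equality holds for the other children. If it is elsewhere, then $U_l=0$ and, by hypothesis, some child is also zero. Hence $U_l=\min_jX_j/\beta_{U_lj}$ on $\Sigma$, where $j$ ranges over the children. So $g$ has a Lipschitz left inverse on $\Sigma$. ∎

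**The example of Section 4.1.** In a max-linear model, each coordinate of $\Phi(ae_s+be_t)$ switches at most once between its two linear forms. There are thus at most $d^3$ pieces and $d^6$ subspaces in the proof of (b). On each subspace, the least singular value of a standard Gaussian $A$ is below $x$ with probability $O(x)$. A union bound gives a lower Lipschitz constant of order $\delta d^{-6}$, and Markov's inequality bounds the norm of $A$.

Let $\bar\beta=\max_{s,t}\beta_{st}\ge1$. Expanding over paths shows that $\Phi$, $S$ and $S^{-1}$ have Lipschitz constants at most $\bar\beta$, $d\bar\beta$ and $1+\bar\beta$ in the maximum norm. Finally, $\theta-\beta_{st}\le(\theta-\beta_{st})_+\le\theta^2/\beta_{st}$.

## Appendix E: Proof of Theorem 3 (Finite-Sample Recovery)

Write $x\lesssim y$ if $x\le M^{C_0}y$ for an exponent $C_0$ depending only on $\alpha$ and $\gamma$. Finitely many such factors occur. We choose $C$ last, so large that each is smaller than $\frac14\min\{\ell,\ell^{\alpha\gamma/(1+\gamma)}\}$. Put $r=R_{-8}$. The bound $\ell\le n^c$ gives $r\ge M$ and $r^\alpha\ge n^{0.39}$.

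**The good event.** A *cell* is an interval $(kr,(k+1)r]$ with $k$ an integer and $1\le k<\ell^{12}$. The cells cover $(r,R_4]$. Consider the following events.

- (E1) Every observation has at most two innovations above $r$, and $|\xi_i|\le r+\sigma\|\epsilon_i\|$.
- (E2) Fewer than $n^{2/5}$ observations have two innovations above $r$.
- (E3) For each node $s$ and each cell, at least $n^{2/5}$ observations have $\epsilon_s$ in the cell and all other innovations at most $r$.
- (E4) For each $s\ne t$ and each product of two cells, some observation has $(\epsilon_s,\epsilon_t)$ in it.

By a union bound, (E1) fails with probability $\lesssim nr^{-3\alpha}=n^{-1/5}\ell^{24\alpha}$. By Markov's inequality, (E2) fails with probability $\lesssim n^{-1/5}\ell^{16\alpha}$. Both probabilities are at most $n^{-0.17}$.

The counts in (E3) and (E4) are binomial. Their means are $\gtrsim n^{3/5}\ell^{-4\alpha-12}$ and $\gtrsim n^{1/5}\ell^{-8\alpha-24}$, hence at least $n^{0.58}$ and $n^{0.17}$. There are at most $2d^2\ell^{24}$ counts. By Chernoff's bound, these events fail with probability exponentially small in a power of $n$. We now work on (E1)–(E4).

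Let $z_i$ be $\epsilon_i$ with its coordinates not exceeding $r$ set to zero, and put $w_i=\Psi(z_i)\in\mathcal Q_2$. By (1) and Assumption 4(iv), $\|w_i\|\le\|z_i\|\le(1+M)\|w_i\|$. By Assumption 4(ii),
$$|Y_i-\bar g(w_i)|\le Mr+M+r+\sigma\|\epsilon_i\|.$$
Since $\sigma\le\ell^{-13}$, Assumption 4(iii) gives $\|\epsilon_i\|\lesssim|Y_i|+r$ and $|Y_i|\lesssim\|\epsilon_i\|+r$. So all observations with $\|\epsilon_i\|\le2R_4$ are retained, and every retained observation has $\sigma\|\epsilon_i\|\lesssim r$. For retained $i$ and $k$, it follows that
$$|Y_i-Y_k|\lesssim\|w_i-w_k\|+r,\qquad \|w_i-w_k\|\lesssim|Y_i-Y_k|+r. \tag{6}$$
The same bounds hold with $(Y_k,w_k)$ replaced by $(0,0)$.

**Node recovery.** By (E2), a dense observation lies within $R_{-7}$ of an observation with $w_k\in\mathcal Q_1$. Its own $w_i$ is therefore at distance $\lesssim R_{-7}$ from an axis. If also $|Y_i|\ge R_{-5}$, its coordinate on that axis is $\gtrsim R_{-5}$, so the axis is unique. By (6), two such observations near different axes are not linked.

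Conversely, every observation counted in (E3) is dense. Take two dense observations near axis $s$ with norms in $[R_{-4},R_3]$. Choose an observation from (E3) in each cell between their $s$-coordinates. By (6), these have norms in $[R_{-5},R_4]$ and form a chain of links joining the two. Each axis has dense observations with norms in $[R_{-4},R_3]$, again by (E3). Hence $\hat d=d$, and we may index $A_s$ by its axis.

Let $\Delta_s(w)$ be the distance from $w$ to axis $s$. If $|Y_i|\le R_2$, then (E3) supplies a member of $A_s$ whose single shock differs from $w_{is}$ by $\lesssim R_{-4}$. Together with (6), this gives
$$D_s(Y_i)\lesssim\Delta_s(w_i)+R_{-4},\qquad\Delta_s(w_i)\lesssim D_s(Y_i)+R_{-7}. \tag{7}$$

**Sheet recovery.** By (7), a member of $\mathcal P$ has $w_i$ in an open quadrant, with both coordinates $\gtrsim R_{-3}$. Members in different quadrants are therefore not linked. Conversely, an observation belongs to $\mathcal P$ if $w_i$ has two coordinates $\gtrsim R_{-2}$ and $\|w_i\|\lesssim R_1$.

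By (6) and (7), a member of $K_s$ lies in a quadrant $\{s,t\}$ and satisfies
$$R_0\lesssim w_{is}\lesssim R_1,\qquad R_{-2}\lesssim w_{it}\lesssim R_{-1}. \tag{8}$$

Let $w$ be any point of this quadrant with both coordinates $\gtrsim R_{-2}$ and $\|w\|\lesssim R_1$. Then $w=\Psi(z)$ for some $z$ whose two coordinates lie in $(r,R_4]$. By (E4), some $z_k$ is within $r$ of $z$. Assumption 4(ii) and (iii) then give $\|w_k-w\|\lesssim r$.

Apply this along the segment between two collar points in the same quadrant. It produces a chain of links within $\mathcal P$, so the two points belong to one component. Apply it also to $w=\Lambda(R_0e_t+R_{-2}e_s)$, where $\Lambda$ is a sufficiently large fixed power of $M$. This shows that $K_t$ has a member in the quadrant $\{s,t\}$. Therefore $N_{st}$ is exactly the number of members of $K_s$ in that quadrant.

**Orientation.** Suppose $s\prec t$. An observation counted by $N_{st}$ has $\epsilon_s=w_s\gtrsim R_0$. By (1), (8) and Assumption 4(iv),
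$$R_{-2}\lesssim w_t\le M\epsilon_t^{1+\gamma}\epsilon_s^{-\gamma}.$$
Hence $\epsilon_t\gtrsim R_0\ell^{-2/(1+\gamma)}$. The number of observations meeting these two lower bounds on the innovations is binomial, with mean
$$\lesssim n^{1/5}\ell^{2\alpha/(1+\gamma)}=\tau\ell^{-\alpha\gamma/(1+\gamma)}.$$

Suppose $s\not\prec t$. Consider the observations with $\epsilon_s\in[\Lambda R_0,2\Lambda R_0]$ and $\epsilon_t\in[\Lambda R_{-2},2\Lambda R_{-2}]$. They have $w_t=\epsilon_t$ and $\epsilon_s/2\le\epsilon_s-M\epsilon_t\le w_s\le\epsilon_s$. By (6) and (7), all of them are counted by $N_{st}$. Their number is binomial, with mean
$$\gtrsim n^{1/5}\ell^{2\alpha}=\tau\ell^{\alpha\gamma/(1+\gamma)}.$$

The first mean is at most $\tau/4$, the second is at least $4\tau$, and $\tau\ge n^{1/5}$. By Chernoff's bound, all these counts fall on the correct side of $\tau$, except with probability exponentially small in a power of $n$. Since $n\ge2^{C/c}$, the total failure probability is at most $n^{-1/10}$ for large $C$. The algorithm computes only distances, connected components and counts, so it runs in polynomial time. ∎

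## Appendix F: Proof of Proposition 2 (Limits of Identifiability)

**(a)** Take $\tilde X=\epsilon$ and $\tilde g=g\circ S$. This map is separating by Lemma A.1, and the two models have the same $G$ and $\mu_1$.

**(b)** Lemma A.2 with $\xi=0$, together with the bound $g(X)\le C|\epsilon|$, gives $\mathbb P\{g(X)>x\}\sim\bar F(x)\sum_sg(\Phi(e_s))^\alpha$. So $g(X)$ can serve as the innovation of a one-node model, with the identity as proxy map and the same noise.

**(c)** Use the coordinates $\varrho=(x_1x_2)^{1/2}$ and $\vartheta=\log(x_2/x_1)$. In the model with weight $\beta$ and $g(x)=x$, the measure $\nu_2$ is $\alpha^2\varrho^{-2\alpha-1}d\varrho\,d\vartheta$ on $\{\vartheta>\log\beta\}$.

Choose a smooth bijection $\chi:[\log\tilde\beta,\infty)\to[\log\beta,\infty)$ with $\chi'>0$, with $\chi'(\log\tilde\beta)=(\beta/\tilde\beta)^\alpha$, and with $\chi(\vartheta)=\vartheta$ for large $\vartheta$. Define
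$$\tilde g:(\varrho,\vartheta)\mapsto\big(\varrho\,\chi'(\vartheta)^{1/(2\alpha)},\ \chi(\vartheta)\big).$$

This map preserves $\varrho^{-2\alpha-1}d\varrho\,d\vartheta$, so it matches $\nu_2$. It sends $(a,\tilde\beta a)$ to $(a,\beta a)$ and is the identity near the vertical axis, so it matches $\nu_1$. It is a homogeneous bijection between closed convex wedges, smooth with smooth inverse away from the origin, and hence bi-Lipschitz. Composing it with $x\mapsto(x_1,\max(x_2,\tilde\beta x_1))$ extends it to $\mathbb R_+^2$. ∎
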